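# Sensitivity of solutions in robust multiobjective optimization: a short proof and a correction of Rocca's estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rocca (2022, Theorem 4.1) estimates how far a weakly efficient solution of a minmax robust multiobjective problem lies from the nominal solutions when the uncertainty is scaled by $\lambda\in[0,1]$. The feasible set is compact, the objectives are convex-concave and Hölder of order $\delta$ in the uncertain parameters, and a weighted sum of the nominal objectives has an isolated minimizer. We prove such an estimate by one chain of inequalities, with no minimax theorem and with lower semicontinuity in place of convexity and concavity. The published factor $2\lambda$ becomes $\lambda^\delta$, so that it is halved in the Lipschitz case. We also show that the published statement is false when $\lambda^\delta>2\lambda$, except in a case where its hypotheses force the feasible set to be a point. Finally we apply the argument to portfolio selection with a positive definite nominal covariance matrix.

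**Keywords** Multiobjective optimization · Robust optimization · Sensitivity analysis · Isolated minimizers

## 1 Introduction

The data of a decision problem are seldom known exactly. Robust optimization responds by judging each decision by its worst outcome over a set of possible data [see e.g. Ben-Tal and Nemirovski (1998)]. With several objectives, the worst case can be taken separately in each of them (Kuroiwa & Lee, 2012). Fliege and Werner (2014) use this approach in portfolio selection.

The uncertainty set is a modelling choice, so one would like to know how much depends on it. For scalar problems, Pang (2010) studies the first order effect of scaling the set, and Chan and Mar (2015) prove stability results in the linear case. For multiobjective problems, Crespi et al. (2018) bound the displacement of the efficient frontier. The main new result of Rocca (2022), Theorem 4.1 of that paper, bounds the displacement of solutions.

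Rocca's proof, the only one we know of, uses Ky Fan's minimax theorem to find a single scenario for which the robust solution is optimal. It then compares that scenario with the nominal one at two feasible points and handles the error term by contradiction. One could avoid the minimax theorem through the usual perturbation argument, by which a minimizer of a function uniformly $\varepsilon$-close to $g$ is a $2\varepsilon$-minimizer of $g$ [see e.g. Royset (2020) for general versions]. This still requires error estimates at two points, one of them the unknown robust solution.

In this paper we use a single one-sided estimate, at the nominal solution. Nothing has to be estimated at the robust solution, because enlarging an uncertainty set cannot lower a worst case. The ingredients are known. The inequality between nominal and robust objectives underlies the results of Crespi et al. (2018) on optimal values, and the introduction of Rocca (2022) notes that scalar robust solutions are approximate nominal solutions. Turning approximate optimality into a distance bound through a growth condition is classical [see e.g. Attouch and Wets (1993), Bonnans and Shapiro (2000, Sect. 4.4)]. Our observation is that these facts suffice, and that they give the best constant.

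The published statement also needs a correction. For Hölder order $\delta$ and uncertainty level $\lambda$ it has the factor $2\lambda$ where we obtain $\lambda^\delta$. Our theorem implies it whenever $\lambda^\delta\le2\lambda$, in particular for all $\lambda$ in the Lipschitz case. For the other values of $\delta$ and $\lambda$ we give counterexamples, apart from a trivial case in which the feasible set is a point.

Section 2 sets up the problem and recalls Rocca's statement. Section 3.1 contains the whole proof. Sections 3.2 and 3.3, on which the proof does not depend, examine the published bound and its hypotheses. Section 4 treats portfolio optimization and Sect. 5 concludes.

## 2 Robust multiobjective optimization: problem formulation

Let $X\subseteq\mathbb R^n$ be nonempty and compact. For $i=1,\dots,m$, let $f_i:\mathbb R^n\times\mathbb R^{p_i}\to\mathbb R$ be continuous in its second argument, and let $\mathcal U_i^0\subseteq\mathcal U_i\subseteq\mathbb R^{p_i}$ be nonempty compact convex sets. The sets $\mathcal U_i^0$ are the nominal ones. For $\lambda\in[0,1]$ put

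$$\mathcal W_i^\lambda=(1-\lambda)\mathcal U_i^0+\lambda\,\mathcal U_i,\qquad f_i^\lambda(x)=\max_{w\in\mathcal W_i^\lambda}f_i(x,w).$$

Note that $\mathcal U_i^0=\mathcal W_i^0\subseteq\mathcal W_i^\lambda\subseteq\mathcal U_i$. The robust problem at level $\lambda$ is

$$\min_{x\in X}\ \big(f_1^\lambda(x),\dots,f_m^\lambda(x)\big).\tag{RMP$^\lambda$}$$

A point $x\in X$ is *weakly efficient* when no $y\in X$ satisfies $f_i^\lambda(y)<f_i^\lambda(x)$ for all $i$. Such points form the set $\mathrm{WEff}(\mathrm{RMP}^\lambda)$. We fix weights $\beta_i\ge0$ with $\sum_i\beta_i=1$ and set

$$L_\lambda(x)=\sum_{i=1}^m\beta_i f_i^\lambda(x).$$

**Definition 2.1** A point $x^0\in X$ is an *isolated minimizer* of $g:X\to\mathbb R$, of order $\alpha>0$ and constant $h>0$, if $g(x)-g(x^0)\ge h\|x-x^0\|^\alpha$ for all $x\in X$.

**Definition 2.2** The function $f_i$ is *uniformly Hölder*, of order $\delta>0$ and constant $m_i>0$, if $|f_i(x,u)-f_i(x,v)|\le m_i\|u-v\|^\delta$ for all $x\in X$ and $u,v\in\mathcal U_i$.

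We write $d(x,A)$ for the distance from $x$ to a set $A$, $D(A)$ for the diameter of $A$, and

$$K=\max_{i=1,\dots,m}m_i\,D(\mathcal U_i)^\delta .$$

The following assumptions will be considered.

- **(A1)** Each $f_i(\cdot,u)$, $u\in\mathcal U_i$, is lower semicontinuous on $X$.
- **(A2)** Each $f_i$ is uniformly Hölder of order $\delta$ and constant $m_i$.
- **(A3)** The point $x^0$ is an isolated minimizer of $L_0$ of order $\alpha$ and constant $h$.
- **(A4)** The set $X$ is convex, each $f_i$ is convex in $x\in X$ and concave in $u\in\mathcal U_i$, and $\mathcal U_i^0=\{u_i^0\}$.

Theorem 4.1 of Rocca (2022) asserts that under (A1)–(A4) some $x(\lambda)\in\mathrm{WEff}(\mathrm{RMP}^\lambda)$ satisfies

$$d\big(x(\lambda),\mathrm{WEff}(\mathrm{RMP}^0)\big)\le\Big(\frac{2\lambda K}{h}\Big)^{1/\alpha}.\tag{1}$$

Two of these hypotheses are implicit there. One is (A1), which is automatic when $f_i(\cdot,u)$ is convex on $\mathbb R^n$. The other is $\mathcal U_i^0=\{u_i^0\}$, which makes $L_0$ the function $\sum_i\beta_if_i(\cdot,u_i^0)$ of Rocca's statement. Section 3.3 shows that the statement needs both.

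## 3 Robust multiobjective optimization: sensitivity to uncertainty

### 3.1 Sensitivity of optimal solutions

**Theorem 3.1** *Assume (A1)–(A3) and let $\lambda\in[0,1]$. Then $L_\lambda$ attains its minimum on $X$. Every minimizer $x(\lambda)$ belongs to $\mathrm{WEff}(\mathrm{RMP}^\lambda)$ and satisfies*

$$d\big(x(\lambda),\mathrm{WEff}(\mathrm{RMP}^0)\big)\le\|x(\lambda)-x^0\|\le\Big(\frac{\lambda^\delta K}{h}\Big)^{1/\alpha}.\tag{2}$$

**Proof** Suprema and nonnegative combinations preserve lower semicontinuity, so $L_\lambda$ attains its minimum on the compact set $X$. A minimizer is weakly efficient, since lowering every $f_i^\lambda$ would lower $L_\lambda$. In particular $x^0\in\mathrm{WEff}(\mathrm{RMP}^0)$, which gives the first inequality.

Any $w\in\mathcal W_i^\lambda$ equals $a+\lambda(b-a)$ with $a\in\mathcal U_i^0$ and $b\in\mathcal U_i$. By (A2), $f_i(x^0,w)\le f_i(x^0,a)+\lambda^\delta K$, and hence $L_\lambda(x^0)\le L_0(x^0)+\lambda^\delta K$. Using in turn (A3), the inclusions $\mathcal U_i^0\subseteq\mathcal W_i^\lambda$, the minimality of $x(\lambda)$ and this estimate, we get

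$$L_0(x^0)+h\|x(\lambda)-x^0\|^\alpha\le L_0(x(\lambda))\le L_\lambda(x(\lambda))\le L_\lambda(x^0)\le L_0(x^0)+\lambda^\delta K.\tag{3}$$

The two ends of (3) give the second inequality. □

**Remark 3.1** A minimizer of a weighted sum with strictly positive weights is properly efficient, with no convexity assumption (Geoffrion, 1968, Theorem 1). So if all $\beta_i>0$, Theorem 3.1 holds with properly efficient solutions in place of weakly efficient ones. This corresponds to Remark 4.4 of Rocca (2022).

### 3.2 Sharpness and comparison with the published bound

The next example shows that (2) cannot be improved, even under (A4).

**Example 3.1** Let $\alpha\ge1$, $\delta\in(0,1]$, $\lambda\in(0,1]$ and $\eta>0$. Take one objective, $X=\mathcal U=[0,1]$, $\mathcal U^0=\{0\}$ and

$$f(x,u)=\big(1-t(u)\big)|x|^\alpha+t(u)\big(1+\eta(1-x)\big),\qquad t(u)=\min\{u/\lambda,1\}.$$

This function is continuous, and it is convex in $x$ because $t\le1$. For $x\in X$ the total coefficient of $t(u)$ is $1+\eta(1-x)-x^\alpha\in[0,1+\eta]$, so $f$ is concave in $u$. Moreover

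$$|t(u)-t(v)|\le\min\{|u-v|/\lambda,1\}\le\lambda^{-\delta}|u-v|^\delta,$$

so (A2) holds with $K=m_1=(1+\eta)\lambda^{-\delta}$.

On $X$ we have $f^0(x)=x^\alpha$ and $f^\lambda(x)=1+\eta(1-x)$. Thus (A1)–(A4) hold with $x^0=0$ and $h=1$, and

$$\mathrm{WEff}(\mathrm{RMP}^0)=\{0\},\qquad \mathrm{WEff}(\mathrm{RMP}^\lambda)=\{1\}.$$

The distance between these sets is $1$, while the bound in (2) is $(1+\eta)^{1/\alpha}$, which tends to $1$ as $\eta\downarrow0$.

We can now say exactly when the published statement is true.

**Corollary 3.1** *Fix $\alpha>0$, $\delta>0$ and $\lambda\in[0,1]$.*

*(i) If $\lambda^\delta\le2\lambda$, in particular if $\delta\ge1$, then (A1)–(A3) imply (1) for every minimizer $x(\lambda)$ of $L_\lambda$.*

*(ii) If $\alpha<1$, then (A1)–(A4) force $X=\{x^0\}$, and (1) is trivial.*

*(iii) In all other cases there is a problem satisfying (A1)–(A4) in which no point of $\mathrm{WEff}(\mathrm{RMP}^\lambda)$ satisfies (1).*

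**Proof** (i) This follows from (2).

(ii) For $y\in X$ and $\tau\in(0,1]$, (A3) and convexity give

$$h\tau^\alpha\|y-x^0\|^\alpha\le L_0\big(x^0+\tau(y-x^0)\big)-L_0(x^0)\le\tau\big(L_0(y)-L_0(x^0)\big).$$

Dividing by $\tau^\alpha$ and letting $\tau\downarrow0$ yields $y=x^0$.

(iii) Here $\alpha\ge1$ and $\lambda^\delta>2\lambda$, so $\lambda>0$ and $\delta<1$. In Example 3.1 the right side of (1) is $\big(2(1+\eta)\lambda^{1-\delta}\big)^{1/\alpha}$, which is less than $1$ for small $\eta$. □

**Remark 3.2** For instance, with $\alpha=2$, $\delta=\eta=1/2$ and $\lambda=1/16$, inequality (1) would read $1\le\sqrt3/2$. For $\delta<1$ no other constant can replace $2$ in (1), since $\lambda^{1-\delta}\to0$ as $\lambda\downarrow0$. The error occurs between formulas (34) and (35) of Rocca (2022), where the Hölder condition yields $(\lambda D(\mathcal U_i))^\delta$ but $\lambda D(\mathcal U_i)^\delta$ is written.

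In Example 3.1 the nominal parameter is an endpoint of the uncertainty set. When it is sufficiently central, concavity restores (1) for every $\delta$, through the same chain (3).

**Proposition 3.1** *Assume (A1)–(A4). Suppose that $s\in[0,1]$ satisfies $u_i^0-s(u-u_i^0)\in\mathcal U_i$ for all $i$ and all $u\in\mathcal U_i$. Then, for $\lambda\in(0,1]$, the factor $\lambda^\delta$ in (2) can be replaced by*

$$\theta=\lambda(\lambda+s)^{\delta-1}(1+s)^{-\delta}.$$

*In particular, (1) holds for all $\delta>0$ and $\lambda\in[0,1]$ if $s\ge1/2$, as happens when each $\mathcal U_i$ is symmetric about $u_i^0$.*

**Proof** Write $\varphi=f_i(x^0,\cdot)$. For $u\in\mathcal U_i$ put $v=u-u_i^0$, $w=u_i^0+\lambda v$ and $z=u_i^0-sv$. Then $u_i^0=(sw+\lambda z)/(\lambda+s)$ and $(1+s)\|v\|=\|u-z\|\le D(\mathcal U_i)$. Concavity and (A2) give

$$\varphi(w)-\varphi(u_i^0)\le\frac{\lambda}{\lambda+s}\big(\varphi(w)-\varphi(z)\big)\le\lambda(\lambda+s)^{\delta-1}m_i\|v\|^\delta\le\theta K.$$

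Hence $L_\lambda(x^0)\le L_0(x^0)+\theta K$, and we use this as the last step of (3). If $s\ge1/2$ and $\delta<1$, then $\theta\le2^{1-\delta}\lambda\le2\lambda$. The cases $\delta\ge1$ and $\lambda=0$ are covered by Corollary 3.1(i). □

### 3.3 The implicit hypotheses

The two examples below justify our reading of Rocca's statement in Sect. 2. Both have one objective and $\delta=1$.

**Example 3.2** Convexity on $X$ alone cannot replace (A1). Let $X=\mathcal U=[0,1]$ and $\mathcal U^0=\{0\}$, with $f(0,u)=u$ and $f(x,u)=x$ for $x\ne0$. Then (A2)–(A4) hold with $x^0=0$ and $\alpha=h=m_1=1$. For $\lambda>0$ the function $f^\lambda$ does not attain its infimum $0$ on $X$, so $\mathrm{WEff}(\mathrm{RMP}^\lambda)$ is empty.

**Example 3.3** If $\mathcal U^0$ is not a singleton, growth of $f(\cdot,u^0)$ for one $u^0\in\mathcal U^0$ cannot replace (A3). Let $X=[0,1]$, $\mathcal U=[0,1]^2$, $\mathcal U^0=[0,1]\times\{0\}$, $u^0=(0,0)$ and

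$$f\big(x,(a,b)\big)=(1-a)x^2+a(1+x/20)+b(1-x).$$

This function is convex in $x$ and affine in $(a,b)$, and we may take $m_1=\sqrt5$, so $K=\sqrt{10}$. Also $f(x,u^0)=x^2$ has an isolated minimizer with $\alpha=2$ and $h=1$. However, $f^\lambda(x)=1+x/20+\lambda(1-x)$ has the unique minimizer $0$ for $\lambda=0$ and the unique minimizer $1$ for $\lambda=1/10$. For the latter value the right side of (1) is less than $1$.

## 4 Application to mean-variance portfolio optimization

We use the model of Fliege and Werner (2014) in the form given by Rocca (2022, Sect. 5). There are $n\ge2$ assets, and

$$X=\Big\{x\in\mathbb R^n_+:\sum_jx_j=1\Big\},\qquad f_1(x,\mu)=-\langle\mu,x\rangle,\qquad f_2(x,\Sigma)=x^T\Sigma x.$$

The nominal sets are $\{\mu^0\}$ and $\{\Sigma^0\}$. Given $r,c>0$, the sets $\mathcal U_1$ and $\mathcal U_2$ are the two projections of

$$\big\{(\mu,\Sigma):\ \Sigma\text{ symmetric positive semidefinite},\ \|\mu-\mu^0\|+c\|\Sigma-\Sigma^0\|\le r\big\},$$

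where matrices carry the Frobenius norm. Let $T_X(x^0)$ be the closed cone generated by $X-x^0$.

**Theorem 4.1** *Let $\Sigma^0$ be positive definite, let $\beta_2>0$, and let $x^0$ minimize $L_0$ on $X$. Put $\kappa=\min\{v^T\Sigma^0v:\ v\in T_X(x^0),\ \|v\|=1\}$. For $\lambda\in[0,1]$, every minimizer $x(\lambda)$ of $L_\lambda$ belongs to $\mathrm{WEff}(\mathrm{RMP}^\lambda)$ and satisfies*

$$d\big(x(\lambda),\mathrm{WEff}(\mathrm{RMP}^0)\big)\le\|x(\lambda)-x^0\|\le\Big(\frac{\lambda r(\beta_1+\beta_2/c)}{\beta_2\kappa}\Big)^{1/2}.$$

**Proof** Optimality of $x^0$ gives $\langle\nabla L_0(x^0),x-x^0\rangle\ge0$ on $X$. Expanding the quadratic function $L_0$, we obtain

$$L_0(x)-L_0(x^0)\ge\beta_2(x-x^0)^T\Sigma^0(x-x^0)\ge\beta_2\kappa\|x-x^0\|^2.$$

So (A3) holds with $\alpha=2$ and $h=\beta_2\kappa>0$. Assumption (A1) is clear, and (A2) holds with $\delta=m_1=m_2=1$ because $\|x\|\le1$ on $X$. Thus Theorem 3.1 applies.

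The sets $\mathcal W_1^\lambda$ and $\mathcal W_2^\lambda$ lie within $\lambda r$ of $\mu^0$ and within $\lambda r/c$ of $\Sigma^0$, respectively. Hence $L_\lambda(x^0)\le L_0(x^0)+\lambda r(\beta_1+\beta_2/c)$, and we use this as the last step of (3). □

**Remark 4.1** Theorem 5.2(i) of Rocca (2022) uses the growth constant $\kappa$. The Hessian of $L_0$ is $2\beta_2\Sigma^0$, which is why $\beta_2\kappa$ appears here.

## 5 Concluding remarks

The first three steps of (3) give

$$h\|x(\lambda)-x^0\|^\alpha\le L_\lambda(x^0)-L_0(x^0).$$

Under (A3), the displacement of the solution is therefore controlled by the increase in worst-case cost at the nominal solution, which can be evaluated without solving the robust problem. These steps use only that the perturbed uncertainty sets contain the nominal ones. They thus apply equally to nested sets of probability distributions, provided the worst cases are finite, (A3) holds and a minimizer exists. This may be useful for the distributionally robust extension proposed by Rocca (2022).

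## References

Attouch, H., & Wets, R. J.-B. (1993). Quantitative stability of variational systems II. A framework for nonlinear conditioning. *SIAM Journal on Optimization*, 3, 359–381.

Ben-Tal, A., & Nemirovski, A. (1998). Robust convex optimization. *Mathematics of Operations Research*, 23, 769–805.

Bonnans, J. F., & Shapiro, A. (2000). *Perturbation analysis of optimization problems*. Springer.

Chan, T. C. Y., & Mar, P. A. (2015). Stability and continuity in robust linear and linear semi-infinite optimization. arXiv:1509.06640.

Crespi, G. P., Kuroiwa, D., & Rocca, M. (2018). Robust optimization: Sensitivity to uncertainty in scalar and vector cases, with applications. *Operations Research Perspectives*, 5, 113–119.

Fliege, J., & Werner, R. (2014). Robust multiobjective optimization & applications in portfolio optimization. *European Journal of Operational Research*, 234, 422–433.

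Geoffrion, A. M. (1968). Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications*, 22, 618–630.

Kuroiwa, D., & Lee, G. M. (2012). On robust multiobjective optimization. *Vietnam Journal of Mathematics*, 40, 305–317.

Pang, C. H. J. (2010). First order dependence on uncertainty sets in robust optimization. arXiv:1006.1818.

Rocca, M. (2022). Sensitivity to uncertainty and scalarization in robust multiobjective optimization: An overview with application to mean-variance portfolio optimization. *Annals of Operations Research*. https://doi.org/10.1007/s10479-022-04951-6

Royset, J. O. (2020). Stability and error analysis for optimization and generalized equations. *SIAM Journal on Optimization*, 30, 752–780.
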